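\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{prf}{\par\noindent\emph{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\DDD}{\hfill$\Diamond$}
\newcommand{\ssN}{^{(N)}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Hydrodynamic limit of the transposition rule with a continuum of rates,
and its search cost probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}ABSTRACT\end{center}

We prove a hydrodynamic limit, for all macroscopic times, for the transposition
rule on a list of $N$ items. We assume that the jump rates lie in a bounded
interval, that the initial distribution of rate and position has a limit density
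of finite entropy, locally bounded above and below, and that the initial order is
in local equilibrium. The limit is the unique solution of a singular integral
equation in which time enters only as a parameter. This determines the
asymptotic distribution of the search cost after order $N^2$ requests. Under a
H\"older condition we also find the exact exponential rate at which it approaches
that of the optimal ordering and, for a uniformly random initial order, a formula
by quadratures which holds at each position from a finite time on.

\section{Introduction.}\label{s:1}

The {\it transposition rule} reorders a list of $N$ items without counting
requests. Items are requested independently with fixed probabilities, and the
requested item changes places with the item just above it, if there is one. The
position at which the item is found is the {\it search cost}. This rule and the
move-to-front (MTF) rule, in which the requested item goes to the top, have been
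compared ever since McCabe \cite{McCabe}. Rivest \cite{Rivest} proved that
transposition has the smaller stationary average cost. Bitner \cite{Bitner}
pointed out that it converges more slowly, and proposed to begin with MTF and to
switch later. To choose between the rules one therefore has to know how each
behaves before it is stationary.

For MTF this is well understood. K.~Hattori and T.~Hattori \cite{HH1,HH2} found
the $N\to\infty$ limit of the joint distribution of jump rate and position, and
showed that it solves a Burgers type system. In \cite{HH3}, our starting point,
they deduced the limit distribution of the search cost at every time, and
compared the stationary cost with that of the optimal ordering; see also
\cite{BF}. These results rest on the fact that an MTF list is sorted by the times
of last request.

No such description is available for transposition, whose difficulty is already
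noted in the survey \cite{HeHi}. Gamarnik and Mom\v{c}ilovi\'c \cite{GM} studied
the tail of its stationary cost. Coester \cite{Coester} proved that the
stationary average cost exceeds the optimum by at most $1$, and obtained a bound
on the convergence time from the spectral gap estimate of \cite{GZ}. Mizgerd
\cite{Mizgerd} showed that, from any initial order, the excess is $O(1)$ after
$N^{29}$ requests. These results concern the end of the transient. We know of no
earlier limit theorem for the transient itself when the request probabilities
have a continuous distribution.

We prove such a theorem, for bounded rates and for initial orders satisfying
the density and entropy conditions (A1) and (A2) of Section~\ref{s:2}. Let item
$i$ be requested at rate $w_i$, and observe the list at time $Nt$. In the limit,
two items pass each other only when the more popular one overtakes the other, and
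each item obeys the continuum form of the {\it overtaking relation}
\begin{equation}\label{e:over}
\frac1N\sum_{j:\ i\text{ and }j\text{ have passed each other}}
\frac1{|w_i-w_j|}=t .
\end{equation}
Informally, two items need a time $2/|w_i-w_j|$ as neighbours to get past each
other, and an item has two neighbours.

This relation leads to the solution. Suppose, for example, that the initial order
is uniformly random and the rates have limit density $\lambda$. Let $\phi(w)$ be
the fraction of the items of rate $w$ that are among the first $Ny$ at time $Nt$.
Then $\phi$ is the unique continuous non-decreasing function with values in
$[0,1]$ such that
\begin{equation}\label{e:intro}
\int\frac{\phi(v)-\phi(w)}{v-w}\,\lambda(v)\,dv=t\quad\text{whenever }0<\phi(w)<1,
\qquad \int\phi(v)\lambda(v)\,dv=y,
\end{equation}
and the search cost $C_N(t)$ satisfies
\[
\lim_{N\to\infty}\mathrm{P}[\,C_N(t)>Ny\,]
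=\frac{\int (1-\phi(w))\,w\lambda(w)\,dw}{\int w\lambda(w)\,dw}\,.
\]
If $\lambda$ is locally H\"older continuous, this exceeds the corresponding
probability for the optimal ordering by a quantity of exact order
$e^{-2t/\lambda(w(y))}$, where $w(y)$ is the rate found at position $Ny$ of the
sorted list.

With finitely many distinct rates, the transposition rule is a particle-exchange
process of the kind studied by Sch\"utz and Zahra \cite{SZ}. They write down its
Euler equations, of which \eqref{e:pde} below is the continuum version, and
diagonalize them by a Stieltjes transform. Those equations develop shocks. Yau's
relative entropy method \cite{Yau,TV} derives such systems while the solution is
smooth, and Fritz and T\'oth \cite{FT} went beyond shocks for two conservation
laws by adding a fast stirring. Here there are infinitely many conservation laws,
and the two ends of the list create singularities at once. What makes a global
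result possible is that, under our assumptions, a continuum of rates dissipates
no entropy on the hydrodynamic scale (Theorem~\ref{t:pde}). We prove this by
writing the entropy as an integral of lengths of plane curves.

Several ideas come from elsewhere. The entropy production bound is that of Guo,
Papanicolaou and Varadhan \cite{GPV}. Decomposing an entropy along a spectral
parameter is familiar from the kinetic formulation of chromatography \cite{JPP}.
Relation \eqref{e:over} resembles the scattering relations of deterministic
integrable systems \cite{Agg}, whose hydrodynamic limits are studied in
\cite{CS,AN}. Our uniqueness lemma is a real-variable substitute for the argument
principle used in non-linear Riemann--Hilbert problems \cite{Wegert}, and
Section~\ref{s:5} uses the classical method of \cite{Musk}.

Section~\ref{s:2} defines the model and states the hydrodynamic limit, which is
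proved in Section~\ref{s:3}. Section~\ref{s:4} applies it to the search cost.
Section~\ref{s:5} gives explicit formulas for a random initial order.

\section{Transposition process.}\label{s:2}

Fix $J=(w_-,w_+)$ with $0\le w_-<w_+<\infty$, and put $|J|=w_+-w_-$. We call the
items particles. Particle $i$ has a non-random positive jump rate
$w_i=w\ssN_i\in\bar J$. A configuration is a permutation $\sigma$, where
$\sigma(k)$ is the particle at position $k$ and $k=1$ is the top. Let $\sigma^k$
be $\sigma$ with the particles at $k$ and $k+1$ exchanged. The process $\sigma_s$
has the generator
\[
Lf(\sigma)=\sum_{k=1}^{N-1}w_{\sigma(k+1)}\,\bigl(f(\sigma^k)-f(\sigma)\bigr).
\]
This is the transposition rule with requests for $i$ arriving at rate $w_i$. Let
$P_s$ be the law of $\sigma_s$, and put
\[
Y_i(t)=\frac1N\sigma_{Nt}^{-1}(i),\qquad
\mu\ssN_t=\frac1N\sum_{i=1}^N\delta_{(w_i,Y_i(t))}.
\]
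Measures carry the weak topology. Our first assumption is the following.

\begin{description}
\item[(A1)] $\mu\ssN_0$ converges in probability to a non-random
$\mu_0=\rho_0(w,x)\,dw\,dx$. The function $\rho_0\log\rho_0$ is integrable, and
$\rho_0$ and $1/\rho_0$ are bounded on compact subsets of $J\times(0,1)$.
\end{description}
Put
\[
F_0(w,x)=\int_0^x\rho_0(w,x')\,dx',\qquad \lambda(w)=F_0(w,1),\qquad
\bar w=\int_J w\lambda(w)\,dw .
\]
Thus $\lambda$ is the limit density of the rates, and we use the same letter for
the measure. By Jensen's inequality $\lambda\log\lambda$ is integrable. About
$\bar wN^2t$ requests arrive by time $Nt$.

Write $H(\cdot|\cdot)$ for relative entropy and $S(\mu)=H(\mu|\lambda\otimes dy)$.
Let $\Ent(P)=\sum_\sigma P(\sigma)\log(N!\,P(\sigma))$ be the entropy relative to
the uniformly random order. Our second assumption is local equilibrium, as in
\cite{Yau}: the initial law has no more entropy than its profile requires.

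\begin{description}
\item[(A2)] $\displaystyle\limsup_{N\to\infty}\frac1N\Ent(P_0)\le S(\mu_0)$.
\end{description}

Suppose that the empirical distribution of the rates converges to a density
$\lambda$, with $\lambda\log\lambda$ integrable and with $\lambda$ and $1/\lambda$
locally bounded in $J$. Then both assumptions hold in the following two cases.

{\it Uniformly random order.} Here $\rho_0(w,x)=\lambda(w)$ and $\Ent(P_0)=0$.

{\it Stationary MTF order, with $w_->0$.} This is the situation after a switch
from MTF to transposition. The particles are sorted by independent exponential
variables of rates $w_i$. By \cite{HH3},
\[
F_0(w,x)=(1-e^{-wt_0(x)})\lambda(w),
\]
where $t_0$ is the inverse of $y_C(s)=1-\int e^{-ws}\lambda(w)\,dw$. Let $h(w)$ be
the entropy of the exponential law of rate $w$ relative to the density $y_C'$.
Since $w_-e^{-w_+s}\le y_C'(s)\le w_+$, the function $h$ is continuous on
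$\bar J$. Sorting does not increase relative entropy, so
$\Ent(P_0)/N\le\sum_ih(w_i)/N\to\int h\,d\lambda=S(\mu_0)$.

For a non-decreasing $\phi:J\to[0,1]$ and $w\in J$ define
\begin{equation}\label{e:T}
T\phi(w)=\int_J\frac{F_0(v,\phi(v))-F_0(v,\phi(w))}{v-w}\,dv .
\end{equation}
The integrand is non-negative.

\begin{thm}\label{t:main}
Assume (A1) and (A2), and let $t>0$.

(i) For each $0<y<1$ there is exactly one continuous non-decreasing function
$\phi=\phi_{y,t}:J\to[0,1]$ such that
\begin{equation}\label{e:main}
T\phi(w)=t\quad\text{whenever }0<\phi(w)<1,\qquad \int_JF_0(w,\phi(w))\,dw=y .
\end{equation}

(ii) $\mu\ssN_t$ converges in probability to the measure $\mu_t$ given by
\[
\mu_t(dw,[0,y])=F_0(w,\phi_{y,t}(w))\,dw .
\]

(iii) The empirical distribution of $(w_i,Y_i(0),Y_i(t))$ converges in
probability to the image of $\mu_0$ under $(w,x)\mapsto(w,x,Y(w,x,t))$, where
$Y(w,x,t)=\Leb\{y\in(0,1)\mid\phi_{y,t}(w)<x\}$.\DDD
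\end{thm}

Thus $Y(w,x,\cdot)$ is the trajectory of a particle of rate $w$ started at $x$,
and $\phi_{y,t}(w)$ is its inverse function in $x$. It plays the role that the
inverse characteristic $\hat y$ plays for MTF in \cite{HH3}.

\begin{thm}\label{t:pde}
Under (A1) and (A2), $\mu_t$ has a density $\rho_t(w,y)$, and for every $t>0$,
\begin{equation}\label{e:entlaw}
\lim_{N\to\infty}\frac1N\Ent(P_{Nt})=S(\mu_t)=S(\mu_0)+|J|\,t .
\end{equation}
With $m(y,t)=\int_Jw\rho_t(w,y)\,dw$, the density solves
\begin{equation}\label{e:pde}
\frac{\partial\rho}{\partial t}+\frac{\partial}{\partial y}\bigl((m-w)\rho\bigr)=0
\end{equation}
with no flux at $y=0,1$, in the sense that for all $f\in C^2(\bar J\times[0,1])$,
\[
\int f\,d\mu_t-\int f\,d\mu_0=\int_0^t\!\!\int(m(y,s)-w)\,\partial_yf\,d\mu_s\,ds .
\]
\DDD
\end{thm}

The term $|J|t$ in \eqref{e:entlaw} is the largest amount that the two ends of the
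list can supply; see Lemma~\ref{l:prod}. So none of it is dissipated in the
interior. In contrast to MTF, assumption (A1) alone does not determine the limit;
see Section~\ref{s:frozen}.

\section{Proof of the hydrodynamic limit.}\label{s:3}

We assume (A1) and (A2) until Section~\ref{s:frozen}, and fix $t>0$. The letter
$C$ denotes constants which may change from line to line.

\subsection{Entropy bounds.}

Put $\mathcal D(P)=\sum_{\sigma,k}w_{\sigma(k+1)}
\bigl(\sqrt{P(\sigma^k)}-\sqrt{P(\sigma)}\bigr)^2$.

\begin{lem}\label{l:prod}
For every initial law,
$\Ent(P_s)+\int_0^s\mathcal D(P_r)\,dr\le\Ent(P_0)+|J|s$.\DDD
\end{lem}
\begin{prf}
We have $P_s>0$ for $s>0$. Since $a\log(b/a)\le b-a-(\sqrt b-\sqrt a)^2$,
\[
\frac{d}{ds}\Ent(P_s)
=\sum_{\sigma,k}w_{\sigma(k+1)}P_s(\sigma)\log\frac{P_s(\sigma^k)}{P_s(\sigma)}
\le\sum_{\sigma}P_s(\sigma)\sum_k(w_{\sigma(k)}-w_{\sigma(k+1)})-\mathcal D(P_s).
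\]
The inner sum is $w_{\sigma(1)}-w_{\sigma(N)}\le|J|$.
\end{prf}

Define the empirical distribution of neighbouring rates by
\[
\nu\ssN_t=\frac1{N-1}\sum_{k=1}^{N-1}
\delta_{(w_{\sigma(k)},\,w_{\sigma(k+1)},\,k/N)},\qquad\sigma=\sigma_{Nt}.
\]

\begin{lem}\label{l:pair}
Suppose that, along a subsequence, $(\mu\ssN_t,\nu\ssN_t)$ converges in law to
$(\mu,\nu)$ and $\limsup\Ent(P_{Nt})/N\le\bar S$. Write $\mu=\mu_y(dw)\,dy$ and
$\nu=\nu_y(dw,dw')\,dy$. Then
\[
\E[\,H(\nu|\lambda\otimes\lambda\otimes dy)\,]
=\E\Bigl[\,2S(\mu)+\int_0^1H(\nu_y|\mu_y\otimes\mu_y)\,dy\,\Bigr]\le2\bar S .
\]
One may always take $\bar S=S(\mu_0)+|J|t$.\DDD
\end{lem}
\begin{prf}
The last assertion follows from (A2) and Lemma~\ref{l:prod}. The equality is the
chain rule, since both marginals of $\nu_y$ equal $\mu_y$.

Divide each of $\bar J$ and $[0,1]$ into $2^n$ equal intervals. Let $H_n$ be the
entropy relative to $\lambda\otimes\lambda\otimes dy$ computed on the resulting
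cells. It is a continuous convex function of the cell masses. Let $\nu'$ be the
probability measure defined like $\nu\ssN_t$ from the even $k$ only. Suppose for
the moment that the intervals containing $w_{\sigma(1)},\dots,w_{\sigma(N)}$ are
drawn independently from $\lambda$. Then the pairs in $\nu'$ are independent, and
the method of types \cite[\S2.1]{DZ} gives
$\E[\exp(\frac N2H_n(\nu'))]\le e^{o(N)}$. The uniformly random order yields this
independent sequence conditioned on its type. The conditioning event has
probability $e^{-o(N)}$, because the distribution of the rates converges to
$\lambda$. So the same bound holds for the uniformly random order.

The entropy inequality now gives $\E[H_n(\nu')]\le2\Ent(P_{Nt})/N+o(1)$ under
$P_{Nt}$. The same holds for odd $k$. The boundaries of the cells are $\nu$-null,
so convexity gives $\E[H_n(\nu)]\le2\bar S$. Finally $H_n$ increases to $H$ as
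$n\to\infty$.
\end{prf}

\subsection{The overtaking relation.}

Give particle $i$ the label $p_i=(w_i,Y_i(0))$. We write $p=(w,x)$ and
$p'=(w',x')$ for labels. Put
\[
\Pi\ssN=\frac1N\sum_i\delta_{(p_i,Y_i(t))},\qquad
\kappa\ssN=\frac1{2N^2}\int_0^{Nt}\sum_{|k-l|=1}
\delta_{(p_{\sigma_s(k)},\,p_{\sigma_s(l)})}\,ds .
\]
The second measure records the time that two labels spend as neighbours. By
compactness we may take a subsequence along which $(\Pi\ssN,\kappa\ssN)$ converges
in law, say to $(\Pi,\kappa)$. Then $\kappa$ is symmetric with marginals $t\mu_0$.
Let $\mu$ be the $(w,y)$-marginal of $\Pi$. By Lemma~\ref{l:pair},
\begin{equation}\label{e:upper}
\E[\,S(\mu)\,]\le S(\mu_0)+|J|t .
\end{equation}
In particular $\mu$ almost surely has a density $\rho$, with $\rho\log\rho$
integrable.

\begin{prp}\label{p:over}
Almost surely, $\Pi$ is concentrated on the graph of a function $y=Y(w,x)$ which
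is non-increasing in $w$ and non-decreasing in $x$, and for almost every $p$,
\begin{equation}\label{e:scat}
\int\frac{1\{Y(p)<Y(p')\}-1\{x<x'\}}{w-w'}\,\mu_0(dp')=t .
\end{equation}
\DDD
\end{prp}
\begin{prf}
Let $\psi(p,p')$ be continuous and antisymmetric, and put
$\psi_k(\sigma)=\psi(p_{\sigma(k)},p_{\sigma(k+1)})$. Define
\[
\Psi=\frac1{N^2}\sum_{k<l}\psi(p_{\sigma(k)},p_{\sigma(l)}),\qquad
u_k=(w_{\sigma(k)}+w_{\sigma(k+1)})\psi_k,\qquad V=\frac1N\sum_ku_k .
\]
An exchange at $k$ changes $\Psi$ by $-2\psi_k/N^2$, so
\begin{equation}\label{e:LPsi}
L\Psi=\frac1{N^2}\sum_k(w_{\sigma(k)}-w_{\sigma(k+1)})\psi_k-\frac VN\,.
\end{equation}

To estimate $V$, condition on $\sigma_0$, which fixes the labels. Let $P'_s$ and
$\E'$ be the conditional law and expectation. Lemma~\ref{l:prod} gives
$\int_0^{Nt}\mathcal D(P'_s)\,ds\le\log N!+|J|Nt$. Since
$u_k(\sigma^k)=-u_k(\sigma)$ and $|V(\sigma^k)-V(\sigma)|\le C/N$,
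\begin{align*}
2\E'[(u_kV)(\sigma_s)]
&=\sum_\sigma u_k(\sigma)\bigl(V(\sigma)P'_s(\sigma)-V(\sigma^k)P'_s(\sigma^k)\bigr)\\
&\le\frac CN+C\sum_\sigma w_{\sigma(k+1)}|P'_s(\sigma)-P'_s(\sigma^k)| .
\end{align*}
Averaging over $k$ and using the Schwarz inequality, we get
$\E'[V(\sigma_s)^2]\le C/N+C\sqrt{\mathcal D(P'_s)/N}$. Hence
$N^{-1}\int_0^{Nt}V(\sigma_s)\,ds\to0$ in $L^2$.

The martingale part of $\Psi(\sigma_{Nt})$ has variance $O(N^{-2})$. Write
$\Pi=\mu_0(dp)\,Q_p(dy)$ and $q(p,p')=(Q_p\otimes Q_{p'})(y<y')$. The $x$- and
$y$-marginals of $\Pi$ have no atoms, so integrating \eqref{e:LPsi} and passing to
the limit gives, almost surely,
\[
\iint\psi(p,p')\bigl(q(p,p')-1\{x<x'\}\bigr)\mu_0(dp)\mu_0(dp')
=\int\psi(p,p')(w-w')\,d\kappa .
\]
Both measures against which $\psi$ is integrated are antisymmetric. Using a
countable dense set of $\psi$, we obtain
\begin{equation}\label{e:kappa}
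(w-w')\,\kappa=(q-1\{x<x'\})\,\mu_0\otimes\mu_0 .
\end{equation}

Next we show that $\kappa(w=w')=0$. Put
$a_\epsilon=(\lambda\otimes\lambda)(|w-w'|\le\epsilon)$, which tends to $0$ with
$\epsilon$. Any probability measure $\nu$ satisfies
\[
\nu(|w-w'|\le\epsilon)\le
\frac{H(\nu|\lambda\otimes\lambda\otimes dy)+\log2}{\log(1/a_\epsilon)}\,.
\]
Lemma~\ref{l:pair} therefore gives
$\limsup_N\E[\nu\ssN_s(|w-w'|\le\epsilon)]\le C/\log(1/a_\epsilon)$ for all
$s\le t$. Integrating in $s$ yields
$\E[\kappa(|w-w'|<\epsilon)]\le Ct/\log(1/a_\epsilon)$, as required. We may thus
divide \eqref{e:kappa} by $w-w'$. Taking the first marginal gives \eqref{e:scat},
with $q(p,p')$ in place of the first indicator.

It remains to find $Y$. Let $Y_-(p)\le Y_+(p)$ be the extreme points of the
support of $Q_p$. On $\{w>w',\ x<x'\}$ the left side of \eqref{e:kappa} is
non-negative and the right side is non-positive. So $q=1$, and hence
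$Y_+(p)\le Y_-(p')$, for almost all such pairs. Put
\[
Y(p')=\operatorname{ess\,sup}\{Y_+(p)\mid w>w',\ x<x'\}.
\]
This function has the stated monotonicity, and $Y\le Y_-$ almost everywhere. By
monotonicity its discontinuities meet each line $w+x=\text{const}$ in a countable
set, so it is continuous almost everywhere. For almost every $p$ we have
$Y_+(p)\le Y(p')$ for all rational $p'$ with $w'<w$ and $x'>x$. Letting $p'\to p$
gives $Y_+\le Y$ almost everywhere. Thus $Q_p=\delta_{Y(p)}$.
\end{prf}

Put $\phi_y(w)=\Leb\{x\mid Y(w,x)\le y\}$, which is non-decreasing in $w$ and in
$y$. For almost every $w$, the map $Y(w,\cdot)$ carries $\rho_0(w,x)\,dx$ to
$\rho(w,y)\,dy$, and so is strictly increasing. For such $w$ and all $x,y$,
\begin{equation}\label{e:F}
\int_0^y\rho(w,y')\,dy'=F_0(w,\phi_y(w)),\qquad \phi_{Y(w,x)}(w)=x .
\end{equation}
Performing the $x'$-integration in \eqref{e:scat}, we find
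\begin{equation}\label{e:scat2}
T\phi_y(w)=t\quad\text{at }y=Y(w,x),\ \text{ for almost every }(w,x).
\end{equation}
This is weaker than \eqref{e:main}. If $Y(w,\cdot)$ jumps, an interval of
positions contains no particle of rate $w$, and \eqref{e:scat2} says nothing
there. We close this gap with the sharp constant in \eqref{e:upper}.

\subsection{Entropy as a length.}

For $f$ supported in $J$ put
\[
\tilde f(w)=\mathrm{p.v.}\!\int\frac{f(v)}{v-w}\,dv,\qquad
f^*(w)=\sup_{\epsilon>0}\Bigl|\int_{|v-w|>\epsilon}\frac{f(v)}{v-w}\,dv\Bigr| .
\]
The operator $f\mapsto f^*$ is of weak type $(1,1)$ and bounded on $L^2$
\cite[Ch.~II]{Stein}. We use the standard consequence
\begin{equation}\label{e:LlogL}
\int_{-A}^Af^*\,dw\le C_A\Bigl(1+\int|f|\log^+|f|\,dw\Bigr).
\end{equation}
In particular $f\mapsto\tilde f$ is continuous from $L\log L(J)$ to $L^1(-A,A)$.

On the closed upper half plane define
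\[
\Phi(a+ib)=\frac1\pi\int_0^a\arctan\frac sb\,ds\quad(b>0),\qquad\Phi(a)=\frac{|a|}2\,.
\]
This function is continuous and non-negative. It equals $b$ times a convex
function of $a/b$, so it is convex and positively homogeneous. Integration gives
\begin{equation}\label{e:Phi}
\pi\Phi(z)=\im z\,\log\im z-\im\bigl(z\log(z/i)\bigr).
\end{equation}

\begin{lem}\label{l:length}
Let $f\in L\log L$ be a probability density on $J$. As $A\to\infty$,
\[
\int_{-A}^A\Phi(\tilde f+i\pi f)\,dw=\int_Jf\log f\,dw+c(A)+O\Bigl(\frac{\log A}A\Bigr),
\]
where $c(A)$ and the implied constant do not depend on $f$.\DDD
\end{lem}
\begin{prf}
By \eqref{e:LlogL} it suffices to treat smooth $f$ with compact support. Then
$G(z)=\int f(v)(v-z)^{-1}dv$ maps the upper half plane into itself, and has
continuous boundary values $\tilde f+i\pi f$. By Cauchy's theorem, the integral of
$G\log(G/i)$ over $[-A,A]$ may be taken over the half circle of radius $A$. There
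$G(z)=-1/z+O(A^{-2})$ uniformly in $f$. Now use \eqref{e:Phi}.
\end{prf}

\begin{prp}\label{p:rigid}
Almost surely $S(\mu)=S(\mu_0)+|J|t$, and for almost every $w$ and all
$y\in(0,1)$,
\begin{equation}\label{e:ae}
T\phi_y(w)\le t,\quad\text{with equality if }0<\phi_y(w)<1 .
\end{equation}
\DDD
\end{prp}
\begin{prf}
Take all Hilbert transforms in the rate variable. Define the curves
\[
\Gamma_w(y)=\int_0^y(\tilde\rho+i\pi\rho)(w,y')\,dy',\qquad
\Gamma^0_w(x)=\int_0^x(\tilde\rho_0+i\pi\rho_0)(w,x')\,dx',
\]
and their lengths $\ell(w)=\int_0^1\Phi(\Gamma_w')\,dy$ and
$\ell_0(w)=\int_0^1\Phi((\Gamma^0_w)')\,dx$. By \eqref{e:LlogL}, $\rho^*(w,\cdot)$
and $\rho_0^*(w,\cdot)$ are integrable for almost every $w$. For such $w$,
dominated convergence lets us exchange the principal value with these integrals,
for all $x$ and $y$ at once. Hence both curves run from $0$ to
$g=\tilde\lambda(w)+i\pi\lambda(w)$. By \eqref{e:F}, for almost every $w\in J$,
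\begin{equation}\label{e:curves}
\Gamma_w(y)=\Gamma^0_w(\phi_y(w))+T\phi_y(w),\qquad0<y<1 .
\end{equation}

For $w\notin\bar J$ both curves are real and monotone, so $\ell(w)=\ell_0(w)$.
Apply Lemma~\ref{l:length} to $\rho(\cdot,y)$ and $\rho_0(\cdot,x)$, integrate
over the positions, subtract, and let $A\to\infty$. Since $\mu$ and $\mu_0$ have
the same first marginal, this gives
\begin{equation}\label{e:Slength}
S(\mu)-S(\mu_0)=\int_J(\ell(w)-\ell_0(w))\,dw .
\end{equation}

Fix $w$ for which \eqref{e:F} and \eqref{e:curves} hold and \eqref{e:scat2} holds
for almost every $x$. Choose such points $0<x_1<\dots<x_n<1$. Then $\Gamma_w$
visits the points $\Gamma_w^0(x_j)+t$ in this order. Now fix any $y$, and put
$x=\phi_y(w)$ and $\xi=T\phi_y(w)-t$. By \eqref{e:curves}, $\Gamma_w$ also visits
$\Gamma^0_w(x)+t+\xi$, at the place in this order given by $x$. (We take all
$x_j\ne x$.)

By Jensen's inequality, $\ell(w)$ is at least the sum of $\Phi$ over the sides of
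the polygon from $0$ to $g$ through these $n+1$ points. Let the mesh of $\{x_j\}$
tend to $0$. The sides that are translates of chords of $\Gamma^0_w$ contribute
$\ell_0(w)$ in the limit, because the piecewise averages of $(\Gamma^0_w)'$
converge in $L^1$. The remaining sides converge to the real numbers
\[
t,\ \xi,\ -\xi,\ -t\quad(0<x<1),\qquad t+\xi,\ -\xi,\ -t\quad(x=0),\qquad
t,\ \xi,\ -t-\xi\quad(x=1).
\]
Since $\Phi(a)=|a|/2$ for real $a$, we obtain
\[
\ell(w)-\ell_0(w)\ge t+\max\{\xi,0\},\qquad\text{and}\qquad
\ell(w)-\ell_0(w)\ge t+|\xi|\quad\text{if }0<x<1 .
\]
So \eqref{e:Slength} gives $S(\mu)\ge S(\mu_0)+|J|t$. By \eqref{e:upper}, equality
holds almost surely. Then $\ell-\ell_0=t$ almost everywhere in $J$, and
\eqref{e:ae} follows.
\end{prf}

\subsection{Regularity and uniqueness.}

If $\phi$ is non-decreasing on an interval $[a,b]$, then
\begin{equation}\label{e:near}
\int_a^b\!\!\int_a^b\frac{\phi(v)-\phi(w)}{v-w}\,dv\,dw
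=2\int_{(a,b)}d\phi(s)\int_a^s\!\!\int_s^b\frac{dv\,dw}{v-w}
\le2(b-a)(\phi(b)-\phi(a)).
\end{equation}

\begin{lem}\label{l:reg}
Let $\phi:J\to[0,1]$ be non-decreasing and satisfy \eqref{e:ae} for almost every
$w$. Then $\phi$ is continuous, and $T\phi(w)=t$ for every $w$ with
$0<\phi(w)<1$.\DDD
\end{lem}
\begin{prf}
If $\phi$ jumped at $w_0$, the local lower bound on $\rho_0$ would give
$T\phi(w)\ge C^{-1}\int_{w_0}^{w_0+\delta}(v-w)^{-1}dv$ for all $w<w_0$ and a
fixed small $\delta$. This tends to infinity as $w\uparrow w_0$, so $\phi$ is
continuous.

Let $0<\phi(w_0)<1$, and put $\omega(r)=\phi(w_0+r)-\phi(w_0-r)$. Denote the
integrand of \eqref{e:T} by $\tau(w,v)$. By (A1) it is comparable to
$(\phi(v)-\phi(w))/(v-w)$ when $v$ and $w$ are within a small distance $\delta$ of
$w_0$. Fatou's lemma gives $T\phi(w_0)\le t$, and hence
$\int_0^\delta\omega(r)\,dr/r<\infty$.

Average the equality $T\phi(w)=t$ over $|w-w_0|<r$, and let $r\to0$. By
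\eqref{e:near}, the range $|v-w_0|<2r$ contributes at most $C\omega(2r)\to0$. In
the remaining range, $\tau(w,v)\le C\omega(|v-w_0|)/|v-w_0|$ if $|v-w_0|<\delta$,
and $\tau(w,v)\le2\lambda(v)/\delta$ otherwise. By dominated convergence its
contribution tends to $T\phi(w_0)$.
\end{prf}

\begin{lem}\label{l:uniq}
Problem \eqref{e:main} has at most one continuous non-decreasing solution.\DDD
\end{lem}
\begin{prf}
Let $\phi_1,\phi_2$ be solutions, and put
\[
d(v)=F_0(v,\phi_1(v))-F_0(v,\phi_2(v)),\qquad Z=\{0<\phi_1=\phi_2<1\}.
\]
Then $d$ has the sign of $\phi_1-\phi_2$, and $\int d=0$. For $a\in Z$,
subtracting the two equations gives $\int d(v)(v-a)^{-1}dv=0$, with absolute
convergence. Hence
\begin{equation}\label{e:orth}
\int_Jd(v)R(v)\,dv=0
\end{equation}
for every rational $R$ which is bounded at infinity and whose poles are simple
and lie in $Z$. We construct such an $R$ having nearly the sign of $d$.

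The integrals defining $T\phi_j(a)$, restricted to $|v-a|>r$, are continuous in
$a$. On $Z$ they increase to $t$ as $r\downarrow0$. By Dini's theorem the
convergence is uniform on any compact $Z_0\subset Z$. It follows that
\begin{equation}\label{e:ui}
\sup_{a\in Z_0}\int_B\frac{|d(v)|}{|v-a|}\,dv\to0\quad\text{as }\Leb(B)\to0 .
\end{equation}

Suppose that $\phi_1>\phi_2$ on an interval $(c-\delta,c+\delta)\subset J$. Let
$\Omega=\{\phi_1<\phi_2\}$. For each component $I$ of $\Omega$, let $a_I$ be its
end point nearer to $c$, and $b_I$ the other. By monotonicity, a point between $c$
and a point of $\Omega$ at which $\phi_1=\phi_2$ belongs to $Z$. In particular
$a_I\in Z$.

Given $\epsilon>0$, select finitely many components so that the integral of $|d|$
over the rest of $\Omega$ is less than $\epsilon$. Let $I_0$ be the smallest
closed interval containing $c$ and their points $a_I$. Every component lies in
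$I_0$ or is disjoint from it, and $Z_0=Z\cap I_0=\{\phi_1=\phi_2\}\cap I_0$ is
compact. Select finitely many more components in $I_0$, so that the supremum in
\eqref{e:ui} is less than $\epsilon$ for the union $B$ of the unselected
components in $I_0$.

Put $u=u(v)=1/(v-c)$ and $R=R_+R_-$, where
\[
R_\pm=\prod_I\frac{u-u(b_I)}{u-u(a_I)}=1\pm\sum_I\frac{r_I}{u-u(a_I)}\,.
\]
Here $I$ runs over the selected components to the right of $c$ for $R_+$, and to
the left of $c$ for $R_-$. The intervals $u(I)$ are disjoint and lie in
$(0,1/\delta]$ or in $[-1/\delta,0)$. So $r_I\ge0$, and on each side
$\sum r_I=\sum\Leb(u(I))\le1/\delta$. The function $R$ is admissible in
\eqref{e:orth}, and the two expressions for $R_\pm$ show the following.
\begin{itemize}
\item $R<0$ on the selected components, and $R\ge0$ elsewhere.
\item $R\ge\frac12$ for $|v-c|<\delta/2$.
\item $R\le1$ on the unselected components outside $I_0$, since every factor lies
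in $[0,1]$ there.
\item $R\le1+|J|^2\sum_Ir_I/|v-a_I|$ on $B$, since one of $R_\pm$ lies in $[0,1]$
there.
\end{itemize}
Therefore
\[
0=\int_Jd(v)R(v)\,dv\ge\frac12\int_{|v-c|<\delta/2}d(v)\,dv
-\epsilon-\frac{2|J|^2}{\delta}\,\epsilon .
\]
This is false for small $\epsilon$. So $\phi_1\le\phi_2$, and by symmetry
$\phi_1=\phi_2$.
\end{prf}

\subsection{Proofs of Theorems \ref{t:main} and \ref{t:pde}.}

By Proposition~\ref{p:rigid} and Lemma~\ref{l:reg}, almost surely every $\phi_y$
is continuous and satisfies the first condition in \eqref{e:main}. The second
follows from \eqref{e:F}, since the $y$-marginal of $\mu$ is Lebesgue measure.
With Lemma~\ref{l:uniq}, this proves Theorem~\ref{t:main}(i) and shows that
$\phi_y=\phi_{y,t}$ is not random. Since $\Leb\{y\mid\phi_y(w)<x\}=Y(w,x-0)$, the
limit $\Pi$ is the measure described in (iii). The subsequence was arbitrary, so
(iii) and (ii) follow.

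The second equality in \eqref{e:entlaw} is in Proposition~\ref{p:rigid}. For the
first, Lemma~\ref{l:prod} gives the upper bound and Lemma~\ref{l:pair} the lower
bound. Lemma~\ref{l:pair} then forces $\nu_y=\mu_y\otimes\mu_y$. Thus
$\nu\ssN_t\to\rho_t(w,y)\rho_t(w',y)\,dw\,dw'dy$ in probability, for every $t$.
For $f\in C^2$, the form of $L$ gives
\[
\frac d{dt}\E\Bigl[\int f\,d\mu\ssN_t\Bigr]
=\E\Bigl[\int w'\bigl(\partial_yf(w,y)-\partial_yf(w',y)\bigr)\,d\nu\ssN_t\Bigr]+O(1/N).
\]
The right side converges boundedly to $\int(m-w)\partial_yf\,d\mu_t$, which proves
\eqref{e:pde}.\hfill$\Box$

\subsection{The entropy assumption cannot be dropped.}\label{s:frozen}

\begin{prp}
Let $w_i=i/N$. There are non-random initial orders for which $\mu\ssN_t$ converges
in probability to Lebesgue measure on $[0,1]^2$ for every $t\ge0$.\DDD
\end{prp}
The uniformly random order has the same $\mu_0$, but has $S(\mu_t)=t$.
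\smallskip
\begin{prf}
Let $n=n_N\to\infty$ with $n=o(\log N)$. List the particles $i\equiv1\pmod n$ in
increasing order, then those with $i\equiv2$ in decreasing order, and so on
alternately. Then $\mu\ssN_0$ tends to Lebesgue measure. Renumber the particles by
initial position, so that $|w_{j+1}-w_j|\le n/N$. With $W(j)=\sum_{i\le j}w_i$ we
have
\[
w_b\,(b-a)\le W(b)-W(a)+\frac nN(b-a)^2
\]
for all $a,b$. For $Q(\sigma)=\sum_k(\sigma(k)-k)^2$ this gives
\[
LQ=2\sum_kw_{\sigma(k+1)}(\sigma(k+1)-\sigma(k))
\le2N+\frac{2n}N(3N+6Q)\le8N+\frac{12n}NQ .
\]
Hence $\E[Q(\sigma_{Nt})]\le8N^2te^{12nt}=o(N^3)$, that is,
$N^{-1}\sum_i\E[(Y_i(t)-Y_i(0))^2]\to0$.
\end{prf}

\section{Asymptotic distribution of search cost.}\label{s:4}

\subsection{Search cost.}

Let $C_N(t)$ be the position, at time $Nt$, of the particle requested next. This
particle is $i$ with probability $w_i/\sum_jw_j$, independently of $\sigma_{Nt}$.
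Under (A1) and (A2), Theorem~\ref{t:main} therefore gives
\begin{equation}\label{e:M}
M(y,t):=\lim_{N\to\infty}\mathrm P[\,C_N(t)>Ny\,]
=1-\frac1{\bar w}\int_JwF_0(w,\phi_{y,t}(w))\,dw .
\end{equation}
This is also the miss probability of a cache that holds the first $Ny$ items.

Take $f=w\chi(y)$ in Theorem~\ref{t:pde}, with $\chi$ non-decreasing. Since
$\int w(m-w)\rho_t\,dw$ is minus a variance, $M(y,t)$ is non-increasing in $t$.
In particular, after a switch from stationary MTF, the limiting miss probability
never rises above that of MTF, for any cache size.

\subsection{Comparison with the optimal ordering.}

Define $w(y)$ by $\lambda((w(y),w_+))=y$. For the list sorted by decreasing rate,
the counterpart of \eqref{e:M} is
$M_{\rm opt}(y)=\bar w^{-1}\int_{w_-}^{w(y)}w\lambda(w)\,dw$. For fixed $y$ we
consider the following condition.

\begin{description}
\item[(A3)] There are $\gamma>0$ and a neighbourhood $U$ of $w(y)$ such that
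$\rho_0$ is bounded on $U\times(0,1)$, and
$|F_0(v,x)-F_0(w(y),x)|\le C|v-w(y)|^\gamma$ for $v\in U$ and $0\le x\le1$.
\end{description}
It holds in both examples of Section~\ref{s:2} if $\lambda$ is H\"older continuous
near $w(y)$.

\begin{thm}\label{t:rate}
Fix $0<y<1$ and assume (A1), (A2) and (A3). There is a constant $C$, depending on
$y$ and $\mu_0$, such that for all $t>0$,
\[
C^{-1}e^{-2t/\lambda(w(y))}\le M(y,t)-M_{\rm opt}(y)\le Ce^{-2t/\lambda(w(y))}.
\]
The interval $\{0<\phi_{y,t}<1\}$ contains $w(y)$ and has length at most
$Ce^{-t/\lambda(w(y))}$.\DDD
\end{thm}
\begin{prf}
Write $w_*=w(y)$, $\lambda_*=\lambda(w_*)$, $\phi=\phi_{y,t}$ and
$(\alpha,\beta)=\{0<\phi<1\}$. Put
\[
f(v)=\lambda(v)1\{v>w_*\}-F_0(v,\phi(v)).
\]
Then $\int f=0$ and $(v-w_*)f(v)\ge0$. Since $\phi$ is continuous, $f$ is not a
null function. So it is non-null on each side of $w_*$, which forces
$\alpha<w_*<\beta$. Moreover
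\[
\Delta:=\bar w\,(M(y,t)-M_{\rm opt}(y))=\int_J|v-w_*|\,|f(v)|\,dv>0 .
\]
Choose $\delta$ with $[w_*-2\delta,w_*+2\delta]\subset U\cap J$.

For the lower bound let $x=\phi(w_*)$ and $0<r<\delta$. The numerator in
$T\phi(w_*)$ has absolute value $\lambda(v)-F_0(v,x)-|f(v)|$ for $v>w_*$, and
$F_0(v,x)-|f(v)|$ for $v<w_*$. Keeping only $r<|v-w_*|<\delta$ and using (A3), we
get
\[
t\ge\lambda_*\log(1/r)-C-\Delta/r^2 .
\]
If $\Delta<\delta^2$, the choice $r=\sqrt\Delta$ gives the lower bound. Otherwise
it is trivial.

For the upper bound put $r=\min\{\delta,\max\{\beta-w_*,w_*-\alpha\}\}$. Average
$T\phi(w)=t$ over $w\in(\alpha,\beta)\cap(w_*-r,w_*+r)$, an interval of length at
least $r$. The range $|v-w_*|<2r$ contributes at most $C$, by \eqref{e:near}. The
range $|v-w_*|>2\delta$ contributes at most $1/\delta$. In between, the numerator
is at most $\lambda(v)-F_0(v,\phi(w))$ in absolute value on the right, and at most
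$F_0(v,\phi(w))$ on the left. Hence
\[
t\le C+\int_{2r}^{2\delta}\frac{\lambda_*+Cs^\gamma}{s-r}\,ds
\le\lambda_*\log(1/r)+C .
\]
So $r\le Ce^{-t/\lambda_*}$. For large $t$ we have $r<\delta$, so that
$\beta-\alpha\le2r$ and $\Delta\le Cr^2$. For bounded $t$ it suffices to enlarge
$C$.
\end{prf}

The exponent does not depend on the initial order. In particular, running MTF
first, as proposed in \cite{Bitner}, affects only the constant.

\section{Formulas for a random initial order.}\label{s:5}

In this section the initial order is uniformly random, so that \eqref{e:main}
becomes \eqref{e:intro}. We assume that $\lambda$ is positive and locally H\"older
continuous on $J$, with $\lambda\log\lambda$ integrable. Before the influence of
either end of the list has reached $y$, the solution is linear:
\begin{equation}\label{e:linear}
\phi_{y,t}(w)=y+t(w-\bar w),\qquad t(\bar w-w_-)\le y\le1-t(w_+-\bar w).
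\end{equation}

\subsection{Solution by quadratures.}

Let $\mathcal O$ be the set of $(y,t)$ for which $\phi_{y,t}$ takes both values
$0$ and $1$ in $J$. By Theorem~\ref{t:rate}, for each $y$ it contains $(y,t)$ for
all large $t$. Put
\[
g(z)=\int_J\frac{\lambda(v)}{v-z}\,dv,\qquad\theta(w)=\frac1\pi\arg g(w+i0).
\]
By the Plemelj--Privalov theorem \cite{Musk}, $\theta:J\to(0,1)$ is locally
H\"older continuous. For $w_-<\alpha<\beta<w_+$ put
\[
K(z)=\frac1{\alpha-z}\exp\Bigl(\int_\alpha^\beta\frac{\theta(v)}{z-v}\,dv\Bigr),
\qquad c=\alpha+\int_\alpha^\beta\theta(v)\,dv .
\]

\begin{thm}\label{t:explicit}
Under the assumptions of this section, the formulas
\begin{equation}\label{e:hodo}
t=\int_\beta^{w_+}|K(v)|\,\lambda(v)\,dv,\qquad
y=\int_\beta^{w_+}(v-c)\,|K(v)|\,\lambda(v)\,dv
\end{equation}
define a bijection from $\{(\alpha,\beta)\mid w_-<\alpha<\beta<w_+\}$ onto
$\mathcal O$. The function $\phi_{y,t}$ equals $0$ for $w\le\alpha$ and $1$ for
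$w\ge\beta$, and for $\alpha<w<\beta$,
\begin{equation}\label{e:phi}
\phi_{y,t}(w)=\int_\beta^{w_+}\frac{|K(v)|\lambda(v)}{v-w}\,dv\Bigg/
\int_{J\setminus[\alpha,\beta]}\frac{|K(v)|\lambda(v)}{|v-w|}\,dv .
\end{equation}
\DDD
\end{thm}
\begin{prf}
The function $K$ is analytic and has no zeros off $[\alpha,\beta]$. It is positive
to the left of $\alpha$ and negative to the right of $\beta$. On $(\alpha,\beta)$
its upper boundary value has argument $\pi(1-\theta)$, so $Kg$ is real there. Near
the end points, $|K|$ is comparable to $|z-\alpha|^{\theta(\alpha)-1}$ and to
$|z-\beta|^{-\theta(\beta)}$. At infinity, $K=-1/z-c/z^2+O(z^{-3})$.

Put
\[
A(z)=\int_{w_-}^\alpha\frac{K(v)\lambda(v)}{v-z}\,dv,\qquad
B(z)=\int_\beta^{w_+}\frac{K(v)\lambda(v)}{v-z}\,dv .
\]
Both are negative on $(\alpha,\beta)$, where $|A|$ decreases from $\infty$ and
$|B|$ increases to $\infty$. So the right side of \eqref{e:phi}, which is
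$\phi=B/(A+B)$, increases continuously from $0$ to $1$. Extend it by $0$ and $1$,
and put $h(z)=\int\phi(v)\lambda(v)(v-z)^{-1}dv$. Put also
$k(v)=\pi^{-1}\im K(v+i0)$, which lies in $L^p$ for some $p>1$.

Consider the three functions
\[
Kg-A-B,\qquad h-B/K,\qquad K-\int_\alpha^\beta\frac{k(v)}{v-z}\,dv .
\]
Each is analytic off $[\alpha,\beta]$, because $(K(z)-K(v))/(v-z)$ is. Each is
bounded at infinity and symmetric under conjugation. By H\"older's inequality,
each is $O(|\im z|^{-\eta})$ near $\alpha$ and $\beta$ for some $\eta<1$. Such a
function is constant if it has real continuous boundary values on
$(\alpha,\beta)$: it extends across this interval by reflection, and the growth
bound makes the singularities at $\alpha$ and $\beta$ removable.

This applies to the first and third functions, which therefore vanish. It follows
that $B/K=\phi g$ on $(\alpha,\beta)$, so it applies to the second as well. Define
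$t$ and $y$ by \eqref{e:hodo}. Then $B/K=-t-y/z+O(z^{-2})$ at infinity. Hence
$h=B/K+t$, and $\int\phi\lambda\,dv=y$. On $(\alpha,\beta)$ we get
$T\phi=\re(h-\phi g)=t$. By uniqueness $\phi=\phi_{y,t}$. Since $\phi$ determines
$\alpha$ and $\beta$, the map \eqref{e:hodo} is injective, with image in
$\mathcal O$.

Conversely, let $(y,t)\in\mathcal O$, $\phi=\phi_{y,t}$ and
$(\alpha,\beta)=\{0<\phi<1\}$. Form $K$ and $k$ for this interval. We have
$\int k=1$, $\int wk=c$, $\tilde k=\re K$ and $\widetilde{wk}=w\tilde k+1$. Also
$k\tilde\lambda=-\tilde k\lambda$ on $(\alpha,\beta)$, because $Kg$ is real.
Integrate the equation $\widetilde{\phi\lambda}-\phi\tilde\lambda=t$ against $k$
and against $wk$. Since $k\in L^p$ and $\phi\lambda$ is bounded near
$[\alpha,\beta]$, we may use the skew-adjointness of the Hilbert transform. The
integrals over $(\alpha,\beta)$ that contain $\tilde k$ cancel, and there remains
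\[
t=\int_\beta^{w_+}|K|\lambda\,dv,\qquad ct=-y+\int_\beta^{w_+}v|K|\lambda\,dv .
\]
This is \eqref{e:hodo}.
\end{prf}

\subsection{Case of the arcsine distribution.}

Let $w=\bar w+u$, where $\bar w\ge1$ and $u$ has density $1/(\pi\sqrt{1-u^2})$ on
$(-1,1)$. The Hilbert transform of an arcsine density vanishes on its support. So
$\theta=\frac12$, and \eqref{e:hodo} consists of complete elliptic integrals.

For $t\le\frac12$ the solution is elementary. It is \eqref{e:linear} for
$t\le y\le1-t$, and
\[
\phi_{y,t}=\sqrt{t(1+u)\max\{2y-t(1-u),0\}}\,,\qquad y\le t .
\]
Indeed, with $a=1-2y/t$, the product $\phi_{y,t}\lambda$ is $t(u-a)$ times the
arcsine density of $(a,1)$. Its mass is $y$, and its Hilbert transform on $(a,1)$
is $t$. The range $y\ge1-t$ follows from the symmetry
$(u,y,\phi)\mapsto(-u,1-y,1-\phi)$. Integrating \eqref{e:M} over $y$ gives the
average search cost:
\[
\lim_{N\to\infty}\frac1N\E[\,C_N(t)\,]
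=\frac12-\frac1{\bar w}\Bigl(\frac t2-\frac{t^2}3\Bigr),\qquad0\le t\le\frac12\,.
\]

\subsection{Case of the Zipf--Mandelbrot law.}

Let $a,b,\delta>0$ and
\[
w_i=a\Bigl(\frac N{i+\delta N}\Bigr)^{1/b},\qquad i=1,\dots,N .
\]
Then $\lambda$ is a truncated Pareto density, and $w(y)=a(y+\delta)^{-1/b}$. Since
$1/\lambda(w(y))=|w'(y)|$, Theorem~\ref{t:rate} shows that
$M(y,t)-M_{\rm opt}(y)$ lies between two positive multiples of
\[
\exp\Bigl(-\frac{2a}b\,(y+\delta)^{-1-1/b}\,t\Bigr).
\]
The pure Zipf law $\delta=0$, treated for MTF in \cite{HH3}, is not covered by our
proof. Its rates are unbounded, and Lemma~\ref{l:prod} then gives no entropy bound
of order $N$.

\end{document}
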